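\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Phase Retrieval from Local Measurements: A Short Proof of Robustness via a Telescoping Sum}
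\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of the recovery guarantee of Iwen, Preskitt, Saab, and Viswanathan for phase retrieval from local correlation measurements. We scale the eigenvector computed by their algorithm so that its largest entry is exactly correct, and then compare every other entry to that one by a telescoping sum. No spectral gap estimate, Cheeger inequality, or eigenvector perturbation theorem is needed. The bound obtained is also stronger: the factor $(d/\delta)^2$ becomes $d/\delta$, and the term involving the square root of the noise disappears.
\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval one seeks a signal $\x_0\in\C^d$, up to a global phase, given noisy intensities
\[
y_j=|\langle \mathbf{a}_j,\x_0\rangle|^2+n_j,\qquad j=1,\dots,D .
\]
In applications such as ptychography each known vector $\mathbf{a}_j$ sees only a short stretch of the signal. Iwen, Preskitt, Saab, and Viswanathan \cite{IPSV} analyzed a fast algorithm for such measurements and proved a deterministic bound on its error. This paper gives a simpler proof of that bound.

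\subsection{Local Correlation Measurements}

We index vectors by the integers modulo $d$, and write $(S_\ell\bw)_j=w_{j+\ell}$ for the circular shift, $\circ$ for the entrywise product, and $\one$ for the vector of ones. Fix an integer $\delta\ge2$ with $k:=2\delta-1\le d$, and masks $\m_1,\dots,\m_k\in\C^d$ supported in $\{1,\dots,\delta\}$. The data are
\begin{equation}\label{eq:meas}
y_{\ell,j}=|\langle \x_0,S_\ell^*\m_j\rangle|^2+n_{\ell,j},\qquad 0\le \ell<d,\quad 1\le j\le k .
\end{equation}
They involve only those entries of $\x_0\x_0^*$ which lie in the band
\[
E:=\{(i,j)\ :\ i-j\equiv s \!\!\pmod d\ \text{ for some } |s|<\delta\}.
\]
The band has $k$ positions in each row and in each column. Let $T_\delta$ set the entries of a matrix outside $E$ to zero, and put $X_0:=T_\delta(\x_0\x_0^*)$. Then $\y=\mathcal{A}(X_0)+\n$, where $\mathcal{A}(Y)_{\ell,j}:=\m_j^*S_\ell YS_\ell^*\m_j$. As in \cite{IPSV}, we assume that $\mathcal{A}:T_\delta(\C^{d\times d})\to\C^{kd}$ is invertible with condition number $\kappa$, and that it is scaled so that $\|\mathcal{A}^{-1}\|\le\kappa$.\footnote{That is, $\|\mathcal A\|\ge 1$. This convention is implicit in \cite[\S5]{IPSV}, which starts from \eqref{eq:nu}. It cannot be omitted, since multiplying the masks by $t$ and the noise by $t^2$ changes neither $\kappa$ nor $X$. Our bounds in terms of $\nu$ hold under any scaling.} The Hermitian part $X$ of $\mathcal{A}^{-1}\y$ therefore satisfies
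\begin{equation}\label{eq:nu}
\nu:=\|X-X_0\|_F\le\|\mathcal{A}^{-1}\n\|_F\le\kappa\|\n\|_2 .
\end{equation}

\subsection{Contributions}

Algorithm~\ref{alg} is the method of \cite{IPSV}. Here $\sgn z=z/|z|$ is applied entrywise, and $\sgn 0$ may be any number of modulus one, provided that $\tX$ remains Hermitian. Square roots are principal values.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{The Eigenvector Method of \cite{IPSV}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The data $\y$ in \eqref{eq:meas}
\ENSURE An estimate $\x$ of $\x_0$
\STATE Let $X$ be the Hermitian part of $\mathcal{A}^{-1}\y$.
\STATE Let $\tX_{ij}=\sgn X_{ij}$ for $(i,j)\in E$, and $\tX_{ij}=0$ elsewhere.
\STATE Take an eigenvector $\bu$ for the largest eigenvalue of $\tX$. Put either (a) $\tx=\sgn\bu$, or (b) $\tx=\sqrt d\,\bu/\|\bu\|_2$.
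\STATE Return the vector with entries $x_j=\sqrt{X_{jj}}\;\widetilde x_j$.
\end{algorithmic}
\end{algorithm}

The algorithm is worded with normalization (b) in \cite{IPSV}, while the analysis there concerns (a), which is also the form used in later work such as \cite{PS}. We treat both.

\begin{thm}\label{thm:main}
Suppose that $\mu:=\min_j|(x_0)_j|>0$. With either normalization, the output of Algorithm~\ref{alg} obeys
\[
\min_{\theta\in[0,2\pi]}\|\x_0-\ee^{\ii\theta}\x\|_2\le 50\,\frac{\|\x_0\|_\infty}{\mu^2}\,\frac d\delta\,\nu .
\]
\end{thm}

Since $\nu\le\kappa\|\n\|_2$ and $d/\delta\ge1$, the main theorem of \cite{IPSV} is an immediate consequence.

\begin{cor}[{\cite[Theorem 1]{IPSV}}]\label{cor:IPSV}
There is an absolute constant $C$ for which
\[
\min_{\theta\in[0,2\pi]}\|\x_0-\ee^{\ii\theta}\x\|_2\le C\,\frac{\|\x_0\|_\infty}{\mu^2}\Big(\frac d\delta\Big)^2\kappa\|\n\|_2+Cd^{1/4}\sqrt{\kappa\|\n\|_2}.
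\]
\end{cor}

The proof of Theorem~\ref{thm:main} uses only the triangle inequality, the Cauchy--Schwarz inequality, and the fact that no Rayleigh quotient exceeds the largest eigenvalue.

\subsection{Related Work}

The lifted system for local measurements comes from Iwen, Viswanathan, and Wang \cite{IVW}, and angular synchronization by eigenvectors is due to Singer \cite{Singer}. The proof of Corollary~\ref{cor:IPSV} in \cite{IPSV} diagonalizes the noiseless matrix of phases and bounds its spectral gap by studying the Dirichlet kernel. It then follows \cite{ABFM} in applying the Cheeger inequality for the connection Laplacian \cite{BSS}. Preskitt and Saab \cite{PS} extend that approach to larger shifts. For unit shifts and a refined magnitude estimator, they obtain a bound which is linear in the noise, with leading factor $d^2/\delta^{5/2}$.

The work closest to ours is that of Filbir, Krahmer, and Melnyk \cite{FKM}, which builds on Preskitt's analysis of the least squares estimator \cite{Preskitt} and avoids the Cheeger inequality. For $\|\bu\|_2=\sqrt d$, they bound the phase error by $2\sqrt{(2+2\|\bu\|_\infty^2)/\tau}$ times the Frobenius error in $\tX$, where $\tau$ is the spectral gap of the unnormalized graph Laplacian. Inserting $\|\bu\|_\infty\le\sqrt d$ and the estimate $\tau\gtrsim\delta^3/d^2$ of \cite[Lemma 2]{IPSV} gives a factor $(d/\delta)^{3/2}$. This is the shortest earlier route to Corollary~\ref{cor:IPSV}, for normalization (a), that we know. Its treatment of the phases has four parts: a comparison of two quadratic forms, a projection argument which finds the global phase, the diagonalization of a circulant matrix, and the Dirichlet kernel estimate.

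We keep the first part: our inequality \eqref{eq:energy} is the comparison in \cite[(17)]{FKM}, applied to a differently scaled eigenvector. The other three parts are replaced by that choice of scale, which fixes the global phase and eliminates $\|\bu\|_\infty$, and by the identity \eqref{eq:tele}. Both devices have classical relatives. Dividing an eigenvector by its largest entry is how one proves Gershgorin's theorem, and \eqref{eq:tele} amounts to a sum over $\delta-1$ paths, in the spirit of path proofs of Poincar\'e inequalities \cite{DS}. The separation of the error into phases and magnitudes follows \cite{IVW,IPSV}.

\subsection{Organization}

Section~\ref{sec:tele} proves the telescoping estimate, and Section~\ref{sec:pert} applies it to the top eigenvector of $\tX$. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:rec}, and Section~\ref{sec:end} comments on its sharpness. The appendix, which Theorem~\ref{thm:main} does not use, gives a variant with the optimal dependence on $\delta$. That variant also recovers the bounds of \cite{IPSV} for signals with small entries.

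\section{Telescoping Along the Band}\label{sec:tele}

Our first goal is to show that a vector which varies little across the band is nearly constant. We measure this variation by
\[
\cD(\bw):=\Big(\sum_{(i,j)\in E}|w_i-w_j|^2\Big)^{1/2}.
\]

\begin{lem}\label{lem:tele}
For all $\bw\in\C^d$ and all indices $i,p$ we have $|w_i-w_p|\le \dfrac{6\sqrt d}{\delta}\,\cD(\bw)$.
\end{lem}

\begin{proof}
After a circular shift we may assume that $p=0\le i<d$. With $h:=\delta-1\ge\delta/2$,
\begin{equation}\label{eq:tele}
h\,(w_i-w_0)=\sum_{s=1}^{h}(w_i-w_{i+s})+\sum_{j=1}^{i}(w_{j+h}-w_j)+\sum_{s=1}^{h}(w_s-w_0),
\end{equation}
because the middle sum telescopes to $\sum_{s=1}^h(w_{i+s}-w_s)$. Each of the three sums runs over at most $d$ distinct pairs in $E$, so by Cauchy--Schwarz each has modulus at most $\sqrt d\,\cD(\bw)$.
\end{proof}

\section{Perturbation of the Top Eigenvector of $\tX_0$}\label{sec:pert}

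Let $\tx_0:=\sgn\x_0$ be the vector of true phases, and set
\[
\tX_0:=T_\delta(\tx_0\tx_0^*),\qquad \varepsilon:=\|\tX-\tX_0\|_F .
\]
Lines 2--4 of the algorithm commute with the change of basis given by the diagonal unitary matrix $\diag(\tx_0)$. This change preserves $\nu$, $\varepsilon$, and the reconstruction error. \emph{From now on we therefore assume that $\tx_0=\one$.} Thus $\x_0$ has nonnegative entries, and $\tX_0$ equals $1$ on $E$.

Let $\lambda$ be the largest eigenvalue of $\tX$. Expanding the squares shows that, for every $\bw\in\C^d$,
\begin{equation}\label{eq:R}
\cR(\bw)^2:=\sum_{(i,j)\in E}|w_i-\tX_{ij}w_j|^2=2k\|\bw\|_2^2-2\,\bw^*\tX\bw .
\end{equation}
Taking $\bw=\one$ gives
\begin{equation}\label{eq:lambda}
\varepsilon^2=2kd-2\,\one^*\tX\one\ge 2d\,(k-\lambda).
\end{equation}

\begin{thm}\label{thm:pert}
Let $\bv$ be an eigenvector of $\tX$ for $\lambda$, divided by an entry of largest modulus, so that $\|\bv\|_\infty=v_p=1$ for some $p$. Then
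\[
\|\bv-\one\|_\infty\le\frac{12\sqrt d}{\delta}\,\varepsilon .
\]
\end{thm}

\begin{proof}
Since $\|\bv\|_2^2\le d$, \eqref{eq:R} and \eqref{eq:lambda} give $\cR(\bv)^2=2(k-\lambda)\|\bv\|_2^2\le\varepsilon^2$. Since $|v_j|\le1$, we have $|v_i-v_j|\le|v_i-\tX_{ij}v_j|+|\tX_{ij}-1|$ for $(i,j)\in E$. Hence
\begin{equation}\label{eq:energy}
\cD(\bv)\le\cR(\bv)+\varepsilon\le2\varepsilon .
\end{equation}
Now apply Lemma~\ref{lem:tele} and recall that $v_p=1$.
\end{proof}

What remains is to account for the normalizations and square roots in the algorithm.

\section{Recovery Guarantees for Algorithm \ref{alg}}\label{sec:rec}

We use the standard fact that normalizing at most doubles an error (see, e.g., \cite[(19)]{FKM}). Let $a,b$ be complex numbers or vectors, and write $a=\|a\|\hat a$ with $\|\hat a\|=1$. Then
\begin{equation}\label{eq:norm}
\big\|\,\|b\|\hat a-b\,\big\|\le\big|\,\|b\|-\|a\|\,\big|+\|a-b\|\le2\|a-b\| .
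\end{equation}
Let $\br$ be the vector of magnitude errors, $r_j:=\sqrt{X_{jj}}-(x_0)_j$, and let $N:=X-X_0$.

\begin{lem}\label{lem:entries}
We have $|r_j|^2\le|N_{jj}|$ for every $j$. If $\mu>0$, then also $\|\br\|_2\le\nu/\mu$ and $\varepsilon\le2\nu/\mu^2$.
\end{lem}

\begin{proof}
We have $|r_j|\cdot|\sqrt{X_{jj}}+(x_0)_j|=|N_{jj}|$. As $\operatorname{Re}\sqrt{X_{jj}}\ge0$, the second factor is at least $|r_j|$ and at least $\mu$. This proves the first two claims. For the third, \eqref{eq:norm} with $a=X_{ij}$ and $b=(X_0)_{ij}\ge\mu^2$ gives $|\tX_{ij}-1|\le2|N_{ij}|/\mu^2$ for all $(i,j)\in E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying $\bu$ by a nonzero scalar changes $\x$ only by a global phase, so we may take $\bu$ to be the vector $\bv$ of Theorem~\ref{thm:pert}. Apply \eqref{eq:norm} to each pair $v_j,1$ in case (a), and to the pair $\bv,\one$ in case (b). In both cases,
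\[
\|\tx-\one\|_2\le2\|\bv-\one\|_2\le24\,\frac d\delta\,\varepsilon\le48\,\frac d\delta\,\frac{\nu}{\mu^2}.
\]
Since $\x-\x_0=\x_0\circ(\tx-\one)+\br\circ\tx$, it follows that
\begin{equation}\label{eq:split}
\|\x-\x_0\|_2\le48\,\frac{\|\x_0\|_\infty}{\mu^2}\,\frac d\delta\,\nu+\|\br\circ\tx\|_2 .
\end{equation}
In case (a) the last term equals $\|\br\|_2\le\nu/\mu\le\|\x_0\|_\infty\nu/\mu^2$, and the proof is complete.

In case (b) it suffices to show that $\|\br\circ\tx\|_2\le2\sqrt{d/k}\;\nu/\mu$, because $\sqrt{d/k}\le d/\delta$. If $\varepsilon\ge k$, then Lemma~\ref{lem:entries} gives
\[
\|\br\circ\tx\|_2^2\le d\,\|\br\|_\infty^2\le d\nu\le\frac dk\,\varepsilon\nu\le\frac{2d}{k}\,\frac{\nu^2}{\mu^2}.
\]
If $\varepsilon<k$, then $\lambda\ge k/2$ by \eqref{eq:lambda} and $k\le d$. Cauchy--Schwarz gives $\lambda|\widetilde x_i|=|(\tX\tx)_i|\le\sqrt{kd}$, so $\|\tx\|_\infty\le2\sqrt{d/k}$, and the claim follows from $\|\br\|_2\le\nu/\mu$.
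\end{proof}

\begin{rem}
The conventions for degenerate entries of $X$ do not matter. Replacing a negative $X_{jj}$ by $0$ or $|X_{jj}|$ in line 4 moves it no further from $(x_0)_j^2$, so the bounds on $\br$ persist. One may also leave $\tX_{ij}=0$ in line 2 when $X_{ij}=0$. In that case, define $\varepsilon$ by the equality in \eqref{eq:lambda}. Each such entry contributes $2$ to $\varepsilon^2$ and has $|N_{ij}|\ge\mu^2$, so $\|\tX-\tX_0\|_F\le\varepsilon\le2\nu/\mu^2$. The last equality in \eqref{eq:R} becomes ``$\le$'', and the proof goes through as before.
\end{rem}

\section{Concluding Remarks}\label{sec:end}

Theorem~\ref{thm:pert} is an entrywise estimate. With normalization (a), the proof above therefore bounds the relative error of every entry: for a single angle $\theta$ and all $j$,
\[
|(x_0)_j-\ee^{\ii\theta}x_j|\le\Big(1+\frac{48\sqrt d}{\delta}\Big)\frac{\nu}{\mu^2}\,|(x_0)_j| .
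\]

For fixed $\delta$, the linear dependence on $d$ in Theorem~\ref{thm:main} cannot be improved. Take $\x_0=\one$ and $z_j=\ee^{2\pi\ii j/d}$, a pair also used for lower bounds in \cite{CDDL}, and choose the noise so that $X=T_\delta(\bz\bz^*)$. The algorithm returns $\bz$ up to a phase, so its error is $\sqrt{2d}$. On the other hand,
\[
\nu^2=\varepsilon^2=d\sum_{|s|<\delta}|\ee^{2\pi\ii s/d}-1|^2\le\frac{8\pi^2\delta^3}{3d}.
\]
The error is thus at least $\frac14d\,\delta^{-3/2}\nu$. The appendix shows that $d\,\delta^{-3/2}\varepsilon$ is the exact worst-case order of the phase error.

\section*{Appendix}

Here we gain a further factor of $\sqrt\delta$ in the phase error, at the cost of a slightly longer argument. Instead of scaling the eigenvector into the unit disc, we clip it. We continue to assume that $\tx_0=\one$, and we now allow $\x_0$ to have zero entries.

\begin{thm}\label{thm:sharp}
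With either normalization, $\min_\theta\|\tx_0-\ee^{\ii\theta}\tx\|_2\le64\,d\,\delta^{-3/2}\varepsilon$.
\end{thm}

\begin{proof}
Let $V(\bw)$ be the Euclidean distance from $\bw$ to the constant vectors, and put $P:=4d\,\delta^{-3/2}$. We first check that
\begin{equation}\label{eq:poincare}
V(\bw)\le P\,\cD(\bw)\qquad\text{for all }\bw\in\C^d .
\end{equation}
The function $f(t):=\|\bw-S_t\bw\|_2$ is even and subadditive, and $\sum_{|s|<\delta}f(s)^2=\cD(\bw)^2$. Hence, for $0\le t<\delta$,
\[
\delta f(t)\le\sum_{s=0}^{\delta-1}\big(f(s)+f(t-s)\big)\le2\sqrt\delta\,\cD(\bw).
\]
Up to sign, every residue modulo $d$ is a sum of at most $\lceil d/(2\delta-2)\rceil\le2d/\delta$ such values of $t$. So $f\le P\,\cD(\bw)$ everywhere, and \eqref{eq:poincare} follows because $\frac1d\sum_{t=0}^{d-1}S_t\bw$ is constant.

Next suppose that $\|\bw\|_2=\sqrt d$, and let $\alpha$ be the mean of its entries. Then \eqref{eq:norm}, with $a=\alpha\one$ and $b=\bw$, gives
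\begin{equation}\label{eq:align}
\|\bw-(\sgn\alpha)\one\|_2\le2V(\bw).
\end{equation}

Now scale $\bu$ so that $\|\bu\|_2=\sqrt d$. Then $\cR(\bu)\le\varepsilon$ by \eqref{eq:R} and \eqref{eq:lambda}. Let $|\bu|$ be the vector of moduli, and let $c_j:=u_j/\max(1,|u_j|)$. The reverse triangle inequality gives $\cD(|\bu|)\le\cR(\bu)$, so \eqref{eq:align} and \eqref{eq:poincare} yield
\[
\|\bu-\bc\|_2\le\big\||\bu|-\one\big\|_2\le2P\varepsilon .
\]
Projection onto the unit disc is $1$-Lipschitz and commutes with rotations, so $\cR(\bc)\le\cR(\bu)$. Since $\|\bc\|_\infty\le1$, we obtain $\cD(\bc)\le2\varepsilon$ exactly as in \eqref{eq:energy}. Therefore
\[
V(\bu)\le V(\bc)+\|\bu-\bc\|_2\le4P\varepsilon .
\]
By \eqref{eq:align}, $\bu$ lies within $8P\varepsilon$ of a unimodular multiple of $\one$. By \eqref{eq:norm}, $\sgn\bu$ lies within $16P\varepsilon$ of the same vector.
\end{proof}

Lemma~\ref{lem:entries} gives $\|\br\|_2^2\le\sum_j|N_{jj}|\le\sqrt d\,\nu$. With normalization (a), the splitting used for \eqref{eq:split} now shows that every $\x_0\in\C^d$ satisfies
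\begin{equation}\label{eq:general}
\min_\theta\|\x_0-\ee^{\ii\theta}\x\|_2\le64\,\|\x_0\|_\infty\,d\,\delta^{-3/2}\,\varepsilon+d^{1/4}\sqrt{\kappa\|\n\|_2}.
\end{equation}
This contains both estimates of \cite[Theorem 4]{IPSV}, each with its first term reduced by a factor of order $d/\delta$. For the first, insert $\varepsilon\le\eta\|\tX_0\|_F=\eta\sqrt{kd}$. For the second, suppose that $q$ entries of $\x_0$ have modulus below $t>0$. At most $2kq$ pairs in $E$ involve one of them, and the proof of Lemma~\ref{lem:entries} applies to the remaining pairs with $t$ in place of $\mu$. Thus
\[
\varepsilon^2\le4\nu^2/t^4+8kq .
\]
Insert this in \eqref{eq:general} with $t^4=\kappa\|\n\|_2/\rho$, which is the threshold used in the proof of \cite[Lemma 6]{IPSV}.

\end{document}
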